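# A Short Proof of the Histospline Expansion in Nonparametric Regression with Clustered/Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The histospline estimator of Carroll, Hall, Apanasovich and Lin fits a step function to clustered data by generalized least squares. Its theory rests on a uniform expansion of the fitted bin heights. We give a short, self-contained proof of that expansion, by noting that the estimating equations are an integral equation whose coefficients are ordinary histograms. The setting is the original one: independent, identically distributed clusters of fixed size, a twice continuously differentiable mean, a continuously differentiable and positive design density on the unit cube, errors independent of the design with finite third moments, and a working covariance that converges at rate $h^{1/2}$. The binwidth $h\to0$ need only satisfy $nh^4/\log n\to\infty$. One constant in the original bias formula is incorrect; we show this by example and prove the corrected expansion. The limit theorems for the interpolated and kernel-smoothed estimators then follow from a single lemma.

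**Keywords:** Binwidth, Clustered data, Histogram, Integral equation, Local linear, Longitudinal data, Working covariance.

**Short Title:** A Short Proof of the Histospline Expansion

## 1 INTRODUCTION

Regression data often come in $n$ independent clusters of a fixed size $m$, as in the model

$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

where $\theta$ is smooth and the errors within a cluster have covariance matrix $\Sigma$. Conventional kernel estimators do not profit from the correlation (Lin and Carroll, 2000), whereas the iterative estimator of Wang (2003) does. Carroll, Hall, Apanasovich and Lin (2004), henceforth CHAL, obtained the same gain without iteration. They fit a step function by generalized least squares, and then interpolate or smooth its heights. Their central result, Theorem 4.1, expands the heights uniformly over the bins, and their other two theorems build on it.

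The difficulty is that correlation couples every bin to every other. CHAL expand two growing matrices entry by entry, applying Bernstein's inequality to three families of cell sums and a moderate deviation theorem to the errors. They then insert a preliminary rate for the solution, their (A.10), which is stated without proof. The solvability of the equation for the bias is taken for granted, as is the removal of the noise from other bins between their (A.11) and (A.13).

Related spline theory includes Huang (2003) and Cattaneo, Farrell and Feng (2020) for independent data. For clustered data, Zhu, Fung and He (2008) study the bias and variance of regression splines, and Ma (2012) gives limit distributions and uniform rates for splines of positive degree. We know of no proof of the histospline expansion other than that of CHAL.

In this paper we prove the expansion by substituting it into the estimating equations. Those equations are exactly an integral equation of the second kind, with histograms in place of the design densities. The population version is invertible because the working covariance is positive definite, so it is enough to check that the substitution leaves a small residual. The check uses second moments and one moment generating function. It needs no preliminary rate, no entrywise matrix expansions and no moderate deviation theorem, and it covers the steps omitted by CHAL. Our conditions, listed in Section 4.3, are theirs with a slightly weaker restriction on the binwidth.

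The tools are not new. Viewing an estimator as the solution of a perturbed integral equation, in which the integral term averages out the noise, is the method of Mammen, Linton and Nielsen (1999), Linton and Mammen (2005) and Mammen and Yu (2009) for kernel estimators. The perturbation inequality is classical (Atkinson, 1997). Our exponential bound is the usual proof of Bernstein's inequality, run conditionally on the errors. The form of the bias equation and the Taylor expansion within bins come from CHAL. What we add is the observation that, for histosplines, these elementary pieces make a complete proof.

Section 2 defines the estimators and rewrites the estimating equations. Section 3 shows that two constants in CHAL must be corrected. The theorems are stated in Section 4 and discussed in Section 5, and the Appendix proves them. All equation numbers and misprints attributed to CHAL refer to the working-paper version, which we have not compared with the journal version.

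## 2 METHODOLOGY

### 2.1 The Estimators

Divide $[0,1]$ into $L$ bins $\mathcal B_\ell=((\ell-1)h,\ell h]$ of width $h=1/L$, adjoining $0$ to $\mathcal B_1$. Let $x_\ell$ be the center of $\mathcal B_\ell$. Write $\mathcal B(x)$ for the bin containing $x$, and $\bar x$ for its center. A *step function* is a function constant on each bin.

Let $\widehat\Sigma$ be a symmetric working covariance matrix, possibly computed from the data, with inverse $(\widehat\sigma^{jk})$. The histogram estimator is the step function $\widehat c$, with heights $\widehat c_\ell$, that minimizes

$$\sum_{i=1}^n\sum_{j,k}\widehat\sigma^{jk}\{Y_{ij}-c(X_{ij})\}\{Y_{ik}-c(X_{ik})\}. \tag{2.1}$$

Its linear interpolant is

$$\widetilde\theta_{\rm lin}(x)=h^{-1}\{(x_{\ell+1}-x)\,\widehat c_\ell+(x-x_\ell)\,\widehat c_{\ell+1}\}, \tag{2.2}$$

where $x_\ell\le x\le x_{\ell+1}$, except that $\ell=1$ if $x<x_1$ and $\ell=L-1$ if $x>x_L$.

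The local linear smooth of the pairs $(x_\ell,\widehat c_\ell)$, with kernel $K$ and bandwidth $h_1$, is $\widehat\theta(x)=\sum_\ell w_\ell(x)\widehat c_\ell$. With $u_\ell=(x_\ell-x)/h_1$, its weights are

$$w_\ell(x)=\frac h{h_1}\,\frac{(s_2-s_1u_\ell)K(u_\ell)}{s_0s_2-s_1^2},\qquad s_q=\frac h{h_1}\sum_\ell u_\ell^qK(u_\ell). \tag{2.3}$$

### 2.2 The Estimating Equations as an Integral Equation

Let $V$ be the limit of $\widehat\Sigma$, and write $V^{-1}=(v^{jk})$. Denote the density of $X_{ij}$ by $f_j$ and, for $j\ne k$, that of $(X_{ij},X_{ik})$ by $f_{jk}$. Define

$$\eta=\sum_jv^{jj}f_j,\qquad \zeta=\sum_{j\ne k}v^{jk}f_{jk},\qquad (Tg)(x)=\eta(x)g(x)+\int_0^1g(u)\,\zeta(u,x)\,du. \tag{2.4}$$

For a quantity $Z$ taking the value $Z_i$ in cluster $i$, introduce the weighted histogram

$$H_k[Z](x)=\frac1{nh}\sum_{i=1}^nZ_i\,I\{X_{ik}\in\mathcal B(x)\}.$$

The ordinary histogram estimators of $f_k$ and $f_{jk}$ are $\widehat f_k=H_k[1]$ and

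$$\widehat f_{jk}(u,x)=\frac1{nh^2}\sum_{i=1}^nI\{X_{ij}\in\mathcal B(u),\,X_{ik}\in\mathcal B(x)\}.$$

Define $\widehat\eta$, $\widehat\zeta$ and $\widehat T$ by (2.4), with $\widehat\sigma^{jk},\widehat f_j,\widehat f_{jk}$ in place of $v^{jk},f_j,f_{jk}$. Both $T$ and $\widehat T$ act on the bounded Borel functions on $[0,1]$.

When $\widehat\Sigma$ is positive definite, (2.1) is convex, and its minimizers are the solutions of

$$\sum_{j,k}\widehat\sigma^{jk}H_k[Y_j-c(X_j)]=0.$$

For a step function $g$, the definitions give $H_k[g(X_k)]=g\widehat f_k$ and, for $j\neq k$, $H_k[g(X_j)]=\int g(u)\widehat f_{jk}(u,\cdot)\,du$. Put $d(x)=\widehat c(x)-\theta(\bar x)$ and $r(x)=\theta(x)-\theta(\bar x)$. Since $Y_{ij}-\widehat c(X_{ij})=r(X_{ij})+\epsilon_{ij}-d(X_{ij})$, the estimating equations are exactly

$$\widehat Td=\widehat R+\widehat S,\qquad \widehat R=\sum_{j,k}\widehat\sigma^{jk}H_k[r(X_j)],\qquad \widehat S=\sum_{j,k}\widehat\sigma^{jk}H_k[\epsilon_j]. \tag{2.5}$$

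## 3 AN EXAMPLE

Take $m=1$, $\widehat\Sigma=V=1$, a uniform design, standard Normal errors, $\theta(x)=x^2$ and $h\sim n^{-1/6}$. The conditions of CHAL hold, and $(nh)^{-1/2}=o(h^2)$. Here $\widehat c_\ell$ is the mean response in $\mathcal B_\ell$, so for each fixed $\ell$,

$$\widehat c_\ell=h^{-1}\int_{\mathcal B_\ell}u^2\,du+O_p\{(nh)^{-1/2}\}=\theta(x_\ell)+\tfrac1{12}h^2+o_p(h^2).$$

The bias formula printed in CHAL gives $\frac1{12}\theta''h^2=\frac16h^2$ instead, so their expansion is false as printed. The cause is that the Taylor coefficient $\frac12$ of $\theta''$, present in their (A.4), is lost in their (A.5). It is restored in (4.1) below.

In the same example,

$$\widetilde\theta_{\rm lin}(0)=\tfrac32\widehat c_1-\tfrac12\widehat c_2=-\tfrac34h^2+\tfrac1{12}h^2+o_p(h^2).$$

The extrapolation term in their (4.5) should therefore be $-\frac38\theta''(0)h^2$ rather than $-\theta''(0)h^2$. Neither correction affects a rate or a variance.

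## 4 THEORETICAL PROPERTIES

### 4.1 The Histogram Estimator and Its Interpolant

Let $\zeta^{(1,0)}$ be the derivative of $\zeta$ in its first argument, and define $\xi$ by

$$12\,\xi(x)=\theta'(x)\eta'(x)+\tfrac12\theta''(x)\eta(x)+\int_0^1\{\theta'(u)\zeta^{(1,0)}(u,x)+\tfrac12\theta''(u)\zeta(u,x)\}\,du. \tag{4.1}$$

The theorems are numbered to match those of CHAL.

**Theorem 4.1.** *Under model (1.1) and conditions (4.7)–(4.10) below, the equation $Tb=\xi$ has a unique bounded solution $b$, which is continuous. With probability tending to one, (2.1) has a unique minimizer. Uniformly in $1\le\ell\le L$,*

$$\widehat c_\ell=\theta(x_\ell)+h^2b(x_\ell)+\frac1{nh\,\eta(x_\ell)}\sum_{i=1}^n\sum_{j,k}v^{jk}I(X_{ik}\in\mathcal B_\ell)\,\epsilon_{ij}+o_p(h^2). \tag{4.2}$$

*Moreover,*

$$\max_{1\le\ell\le L}|\widehat c_\ell-\theta(x_\ell)|=O_p\{h^2+(nh)^{-1/2}(\log n)^{1/2}\}. \tag{4.3}$$

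CHAL allow a factor $1+o_p(1)$ in front of the sum in (4.2). The theorem shows that it can be dropped.

Put $\Omega=V^{-1}\Sigma V^{-1}$ and $\tau_0(x)^2=\eta(x)^{-2}\sum_k\Omega_{kk}f_k(x)$. From now on, $Z_n$ denotes any random variable converging in distribution to $N(0,1)$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, fix $x\in[0,1]$ and choose $\ell$ as in (2.2). Then*

$$\widetilde\theta_{\rm lin}(x)=\theta(x)+\tfrac12(x-x_\ell)(x_{\ell+1}-x)\theta''(x)+h^2b(x)+(nh)^{-1/2}\tau(x)Z_n+o_p(h^2), \tag{4.4}$$

*where $\tau(x)^2=h^{-2}\{(x-x_\ell)^2+(x_{\ell+1}-x)^2\}\tau_0(x)^2$. Moreover,*

$$\sup_{0\le x\le1}|\widetilde\theta_{\rm lin}(x)-\theta(x)|=O_p\{h^2+(nh)^{-1/2}(\log n)^{1/2}\}.$$

At $x=0$ and $x=1$, the second term in (4.4) is $-\frac38h^2\theta''(x)$, and $\tau(x)^2=\frac52\tau_0(x)^2$.

### 4.2 The Kernel-Smoothed Estimator

For $0\le c\le\infty$, let $\mu_q=\int_{-c}^\infty u^qK(u)\,du$. The usual local linear bias and variance constants (Fan and Gijbels, 1996) are

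$$\beta(c)=\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2},\qquad \nu(c)=\frac{\int_{-c}^\infty(\mu_2-\mu_1u)^2K(u)^2\,du}{(\mu_0\mu_2-\mu_1^2)^2}.$$

For symmetric $K$ we have $\beta(\infty)=\kappa_2=\int u^2K$ and $\nu(\infty)=\kappa=\int K^2$.

**Theorem 4.3.** *Under model (1.1) and conditions (4.7)–(4.11), suppose $h_1\to0$ and $h/h_1\to0$. For fixed $x\in(0,1)$,*

$$\widehat\theta(x)=\theta(x)+\tfrac12\kappa_2\theta''(x)h_1^2+(nh_1)^{-1/2}\kappa^{1/2}\tau_0(x)Z_n+o_p(h_1^2). \tag{4.5}$$

*If instead $x/h_1\to c\in[0,\infty)$, then*

$$\widehat\theta(x)=\theta(x)+\tfrac12\beta(c)\theta''(0)h_1^2+(nh_1)^{-1/2}\nu(c)^{1/2}\tau_0(0)Z_n+o_p(h_1^2), \tag{4.6}$$

*and the mirror-image statement holds at the right endpoint. Moreover,*

$$\sup_{0\le x\le1}|\widehat\theta(x)-\theta(x)|=O_p\{h_1^2+(nh)^{-1/2}(\log n)^{1/2}\}.$$

### 4.3 Assumptions and Discussion

The cluster size $m$ is fixed, and we impose the following conditions.

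**(4.7)** The vectors $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{im})^{\rm T}$ are independent and identically distributed, with mean zero, covariance $\Sigma$ and finite third absolute moments.

**(4.8)** The vectors $X_i=(X_{i1},\dots,X_{im})^{\rm T}$ are independent and identically distributed on $[0,1]^m$, and are independent of the errors. Their density is continuously differentiable and bounded away from zero on that cube. Also, $\theta\in C^2[0,1]$.

**(4.9)** $\widehat\Sigma$ is symmetric, and $\widehat\Sigma-V=O_p(h^{1/2})$ for a fixed positive definite matrix $V$.

**(4.10)** $1/h$ is an integer, $h\to0$ and $nh^4/\log n\to\infty$.

**(4.11)** $K$ is a symmetric, continuous probability density with compact support.

CHAL require $n^{1/4-\delta}h\to\infty$ for some $\delta>0$, which implies the rate in (4.10). They also take $K$ to be Hölder continuous. As in their paper, $\widehat\Sigma$ may depend on the data in any way, and $V$ need not equal $\Sigma$.

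Besides the corrections in Section 3, we have read through some evident misprints. Their "$h\to\infty$" means $h\to0$. The weights $v^{jk}$ in $\zeta$ are missing from their Section 4.1 but appear in their Appendix. The scale in their local linear weights, and for their boundary point, is $h_1$.

## 5 CONCLUDING REMARKS

The proof explains how the conditions fit together. The noise in (2.5) has uniform size $\{\log n/(nh)\}^{1/2}$. Replacing the histograms and $\widehat\Sigma$ by their limits changes the operator by $O_p(h^{1/2})$. The product of these two quantities is $(\log n/n)^{1/2}$, and (4.10) says precisely that this is $o(h^2)$. No finer information about the random matrix behind (2.5) is needed.

It also explains why the bias is global while the variance is local. The integral term in $T$ preserves the order of the smooth bias, but reduces the noise to order $n^{-1/2}$. We have treated only model (1.1), the model for which CHAL state their theorems.

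## Appendix: Technical Arguments

### A.1 Proof of Theorem 4.1

Write $\|\cdot\|$ for the supremum norm and the corresponding operator norm, and $C$ for a constant that may change from line to line. Put

$$\rho=\{\log n/(nh)\}^{1/2},\qquad S=\sum_{j,k}v^{jk}H_k[\epsilon_j].$$

By (4.10), both $n^{-1/2}$ and $h^{1/2}\rho$ are $o(h^2)$. By (4.9), $\widehat\Sigma$ is positive definite with probability tending to one, and $\widehat\sigma^{jk}-v^{jk}=O_p(h^{1/2})$. By (4.8), $\eta$ and $\zeta$ are continuously differentiable and $\eta$ is bounded away from zero.

We use one variance bound repeatedly. Let the cells $A_\alpha$ partition $[0,1]^m$, let $Z_i$ be a function of $X_i$ with $|Z_i|\le M$, and let $\Delta_\alpha$ be the deviation of $n^{-1}\sum_iZ_iI(X_i\in A_\alpha)$ from its mean. Then $E\sum_\alpha\Delta_\alpha^2\le n^{-1}\sum_\alpha E\{Z_1^2I(X_1\in A_\alpha)\}\le M^2/n$. Hence

$$\Big(\sum_\alpha\Delta_\alpha^2\Big)^{1/2}=o_p(Mh^2),\qquad\text{and in particular}\qquad\|H_k[Z]-EH_k[Z]\|=o_p(Mh). \tag{A.1}$$

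**Step 1: $T$ has a bounded inverse.** The operator $T$ is bounded and symmetric on $L^2[0,1]$. If $\lambda>0$ is the least eigenvalue of $V^{-1}$, then

$$\int g\,Tg=\sum_{j,k}v^{jk}E\{g(X_{1j})g(X_{1k})\}\ge\lambda\sum_jE\,g(X_{1j})^2\ge C^{-1}\int g^2.$$

A bounded symmetric operator with such a lower bound has a bounded inverse (the Lax–Milgram lemma). So for bounded $\psi$ there is a unique $g\in L^2$ with $Tg=\psi$ almost everywhere, and $\|g\|_{L^2}\le C\|\psi\|$. Exactly one version of $g$ solves the equation everywhere, namely

$$g=\eta^{-1}\Big\{\psi-\int g(u)\,\zeta(u,\cdot)\,du\Big\}.$$

This formula shows that $\|g\|\le C\|\psi\|$, and that $g$ is continuous if $\psi$ is. Taking $\psi=\xi$ gives the assertions about $b$.

**Step 2: $\widehat T$ is close to $T$.** The densities are Lipschitz, so $E\widehat f_k-f_k$ and $E\widehat f_{jk}-f_{jk}$ are uniformly $O(h)$. By (A.1) with $Z=1$, $\|\widehat f_k-E\widehat f_k\|=o_p(h)$. Next apply (A.1) to the $L^2$ cells $\{X_{ij}\in\mathcal B_{\ell'},X_{ik}\in\mathcal B_\ell\}$. The Cauchy–Schwarz inequality gives

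$$\sup_x\int|\widehat f_{jk}-E\widehat f_{jk}|(u,x)\,du=h^{-1}\max_\ell\sum_{\ell'}|\Delta_{\ell'\ell}|\le h^{-3/2}\Big(\sum_{\ell',\ell}\Delta_{\ell'\ell}^2\Big)^{1/2}=o_p(h^{1/2}).$$

Together with the rate for $\widehat\sigma^{jk}$, these bounds yield

$$\|\widehat T-T\|\le\|\widehat\eta-\eta\|+\sup_x\int|\widehat\zeta-\zeta|(u,x)\,du=O_p(h^{1/2}). \tag{A.2}$$

Now $\|g\|\le\|T^{-1}\|\,(\|\widehat Tg\|+\|\widehat T-T\|\,\|g\|)$. Therefore, with probability tending to one,

$$\|g\|\le2\|T^{-1}\|\,\|\widehat Tg\|\quad\text{for every bounded }g. \tag{A.3}$$

On this event $\widehat T$ maps the finite-dimensional space of step functions injectively into itself, so (2.5) has exactly one step-function solution.

**Step 3: the bias.** For $\phi\in C^1[0,1]$, put $D\phi=\theta'\phi'+\frac12\theta''\phi$. For $u\in\mathcal B_\ell$, Taylor's theorem gives

$$r(u)\phi(u)=(u-x_\ell)\,\theta'(x_\ell)\phi(x_\ell)+(u-x_\ell)^2D\phi(x_\ell)+o(h^2).$$

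Averaging over the bin, and then over all bins, we obtain

$$h^{-1}\int_{\mathcal B(x)}r\phi=\tfrac1{12}h^2D\phi(x)+o(h^2),\qquad\int_0^1r\phi=\tfrac1{12}h^2\int_0^1D\phi+o(h^2).$$

By uniform continuity of the derivatives, the remainders are uniform in $x$ and over the functions $\phi=f_k$ and $\phi=f_{jk}(\cdot,y)$, $0\le y\le1$. These two formulae evaluate

$$EH_k[r(X_k)](x)=h^{-1}\int_{\mathcal B(x)}rf_k,\qquad EH_k[r(X_j)](x)=h^{-1}\int_{\mathcal B(x)}\int_0^1r(u)f_{jk}(u,y)\,du\,dy\quad(j\ne k).$$

Each mean is thus $O(h^2)$, and their sum with weights $v^{jk}$ is $h^2\xi(x)+o(h^2)$, uniformly in $x$. Since $\|r\|\le Ch$, (A.1) shows that each $H_k[r(X_j)]$ is within $o_p(h^2)$ of its mean. As $\widehat\sigma^{jk}\to v^{jk}$ in probability,

$$\|\widehat R-h^2\xi\|=o_p(h^2). \tag{A.4}$$

**Step 4: the size of the noise.** Fix $j,k$, and write $H=H_k[\epsilon_j]$ and $p_\ell=P(X_{1k}\in\mathcal B_\ell)\le Ch$. The event $\{\rho\max_i|\epsilon_{ij}|\le1\}$ fails with probability at most $n\rho^3E|\epsilon_{1j}|^3$, which tends to zero by (4.10). Condition on errors lying in this event. Since $e^t-1\le t+t^2$ for $|t|\le1$,

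$$E[\exp\{\pm nh\rho H(x_\ell)\}\mid\epsilon]=\prod_i\{1+p_\ell(e^{\pm\rho\epsilon_{ij}}-1)\}\le e^Q,\qquad Q=Ch\Big(\rho\Big|\sum_i\epsilon_{ij}\Big|+\rho^2\sum_i\epsilon_{ij}^2\Big).$$

By Markov's inequality and a union bound, $nh\rho\|H\|$ exceeds $Q+\log n$ with conditional probability at most $2L/n\to0$. Also $EQ\le C(h\rho n^{1/2}+nh\rho^2)=O(\log n)$. Thus $\|H\|=O_p\{\log n/(nh\rho)\}=O_p(\rho)$, and so

$$\|S\|=O_p(\rho),\qquad\|\widehat S-S\|=O_p(h^{1/2}\rho). \tag{A.5}$$

**Step 5: the integral term removes the noise.** Let

$$F(x)=T(S/\eta)(x)-S(x)=\int_0^1S(u)\,\frac{\zeta(u,x)}{\eta(u)}\,du.$$

For nonrandom bounded $\phi$, the integral $\int S\phi$ is the average over $i$ of the variables $\sum_{j,k}v^{jk}\epsilon_{ij}\,h^{-1}\int_{\mathcal B(X_{ik})}\phi$. These are independent, with mean zero and variance at most $C\|\phi\|^2$. Hence $E|\int S\phi|\le C\|\phi\|n^{-1/2}$. Both $F(0)$ and $F'(x)$ have this form, so

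$$E\|F\|\le E|F(0)|+\int_0^1E|F'(x)|\,dx\le Cn^{-1/2}. \tag{A.6}$$

**Step 6: substitution.** Put $g=h^2b+S/\eta$. Then $Tg=h^2\xi+S+F$ and $\|g\|=O_p(h^2+\rho)$. By (2.5),

$$\widehat T(d-g)=(\widehat R-h^2\xi)+(\widehat S-S)-F-(\widehat T-T)g.$$

By (A.4), (A.5), (A.6) and (A.2), the norms of the four terms are respectively $o_p(h^2)$, $O_p(h^{1/2}\rho)$, $O_p(n^{-1/2})$ and $O_p(h^{5/2}+h^{1/2}\rho)$. All are $o_p(h^2)$, so (A.3) gives $\|d-g\|=o_p(h^2)$. Evaluating at $x_\ell$ proves (4.2), and the bound on $\|g\|$ proves (4.3). ∎

### A.2 Proof of Theorem 4.2

One lemma serves for both remaining theorems.

**Lemma A.1.** *Assume the conditions of Theorem 4.1, and let $t\to0$ with $t\ge h$. Suppose the nonrandom weights $a_\ell=a_\ell(x)$ satisfy, for all $x\in[0,1]$ and all large $n$,*

$$\sum_\ell a_\ell=1,\qquad\sum_\ell a_\ell(x_\ell-x)=0,\qquad\sum_\ell|a_\ell|\le C,\qquad a_\ell=0\ \text{ if }|x_\ell-x|>Ct.$$

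*Then $\sup_x|\sum_\ell a_\ell\widehat c_\ell-\theta(x)|=O_p(t^2+\rho)$. If $x=x(n)\to x_*$ and $A=\sum_\ell a_\ell^2$, then*

$$\sum_\ell a_\ell\widehat c_\ell=\theta(x)+\tfrac12\theta''(x_*)\sum_\ell a_\ell(x_\ell-x)^2+h^2b(x_*)+\Big(\frac A{nh}\Big)^{1/2}\tau_0(x_*)Z_n+o_p(t^2).$$

*Proof.* Uniformly in $x$, Taylor's theorem gives

$$\sum_\ell a_\ell\theta(x_\ell)=\theta(x)+\tfrac12\theta''(x)\sum_\ell a_\ell(x_\ell-x)^2+o(t^2).$$

With (4.3), this proves the uniform bound. With (4.2) and the continuity of $b$ and $\theta''$, it gives every term of the expansion except the noise. The noise is $(nh)^{-1}\sum_iU_i$, where

$$U_i=\sum_kg(X_{ik})(V^{-1}\epsilon_i)_k$$

and $g$ is the step function with heights $a_\ell/\eta(x_\ell)$. The $U_i$ are independent and identically distributed with mean zero. They vanish if $\Sigma=0$, so assume $\Sigma\ne0$, in which case $\tau_0(x_*)>0$.

Since $g$ is supported within $O(t)$ of $x$, we have $(\int|g|)^2\le Ct\int g^2=o(hA)$. Therefore

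$$EU_1^2=\sum_k\Omega_{kk}\int g^2f_k+O\Big\{\Big(\int|g|\Big)^2\Big\}=hA\{\tau_0(x_*)^2+o(1)\}.$$

Also $E|U_1|^3\le C\int|g|^3\le ChA^{3/2}$. It follows that $nE|U_1|^3/(nEU_1^2)^{3/2}=O\{(nh)^{-1/2}\}\to0$, which is the hypothesis of Lyapunov's central limit theorem. ∎

The two weights in (2.2) satisfy the conditions of the lemma with $t=h$. Their second moment about $x$ is $(x-x_\ell)(x_{\ell+1}-x)$, and $A=h^{-2}\{(x-x_\ell)^2+(x_{\ell+1}-x)^2\}$. This proves Theorem 4.2. ∎

### A.3 Proof of Theorem 4.3

The $s_q$ in (2.3) are Riemann sums of mesh $h/h_1\to0$ for uniformly continuous, compactly supported integrands. Uniformly in $x$, therefore,

$$s_q=\int_Ju^qK(u)\,du+o(1),\qquad J=[-x/h_1,\,(1-x)/h_1],$$

and

$$s_0s_2-s_1^2=\tfrac12\iint_{J\times J}(u-u')^2K(u)K(u')\,du\,du'+o(1).$$

For small $h_1$, the interval $J$ contains the positive or the negative half of the support of $K$. So $s_0s_2-s_1^2$ is bounded away from zero, and $\sum_\ell|w_\ell|\le C$. Directly from (2.3), $\sum_\ell w_\ell=1$ and $\sum_\ell w_\ell u_\ell=0$. Lemma A.1 thus applies with $t=h_1$, and gives the uniform rate.

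Now let $x/h_1\to c\in[0,\infty]$ with $x$ bounded away from $1$. The same Riemann approximation gives

$$\sum_\ell w_\ell(x_\ell-x)^2=h_1^2\{\beta(c)+o(1)\},\qquad\sum_\ell w_\ell^2=(h/h_1)\{\nu(c)+o(1)\},$$

where $\nu(c)>0$. Since $h^2=o(h_1^2)$, the lemma yields (4.5) when $x$ is a fixed interior point, for which $c=\infty$, and (4.6) when $c<\infty$. At the right endpoint the same calculation applies with $u$ replaced by $-u$. ∎
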